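\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Pp}{\mathcal{P}_p(Y)}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\wsup}{WSup}
\DeclareMathOperator{\winf}{WInf}
\DeclareMathOperator{\wmax}{WMax}
\DeclareMathOperator{\exepi}{\mathfrak{E}pi}

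\title{Worst-Case Size of Fenchel-Lagrange Dual Solutions\\
for Integer Vector Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the vector problem
\[
({\rm VP})\qquad \winf\{F(x): x\in C,\ G(x)\in -S\}
\]
when $C$ and the domains of $F$ and $G$ lie in $\{0,\dots,q-1\}^n$. There are $m\ge2$ objectives, ordered by a closed, convex, pointed cone $K$ with nonempty interior. By an aggregation argument, the two Fenchel-Lagrange dual problems of Dinh and Long are then as strong as the Lagrange dual problem, without any convexity. We determine what this costs.

For fixed $K$ and $q$ we construct explicit problems of polynomial size whose Lagrange dual is solved by a single multiplier of norm one. For their two Fenchel-Lagrange duals, the least norms of optimal solutions are
\[
q^{\,n/(m-1)}\qquad\text{and}\qquad \lceil 3q^2/4\rceil^{\,n/(m-1)},
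\]
up to factors polynomial in $n$. Relative to the size of the data, of the Lagrange multiplier and of the value to be attained, these rates are the largest possible. If $K$ is polyhedral, then at every optimal solution of these two duals each conjugate in the dual objective has $q^n/n^{O(1)}$ nondominated points. This is within a polynomial factor of the whole grid, for every fixed number of objectives. We also find the rate for sums of $k$ mappings, and we prove an exponential lower bound for the second Fenchel-Lagrange dual of a biobjective bipartite matching problem.
\end{abstract}

\noindent{\bf AMS classification.} 49N15; 90C10; 90C29; 90C46

\smallskip
\noindent{\bf Keywords.} Fenchel-Lagrange duality; extended epigraphs of conjugate mappings; vector Farkas lemmas; multiobjective integer programming; lower bounds.

\section{Introduction}

The object of this paper is the problem
\[
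({\rm VP})\qquad\qquad \winf\{F(x): x\in C,\ G(x)\in -S\}.
\]
Here $Y=\RR^m$ is ordered by a closed, convex, pointed cone $K$ with nonempty interior, $S$ is a closed convex cone in a locally convex space $Z$, and $C\subset\RR^n$. The mappings $F\colon\RR^n\to Y\cup\{+\infty_Y\}$ and $G\colon\RR^n\to Z\cup\{+\infty_Z\}$ are proper, and $F$ is finite at some feasible point. Besides the Lagrange dual problem $({\rm VD}_1)$, Dinh and Long \cite{DL} attached to (VP) two Fenchel-Lagrange dual problems:
\begin{align*}
({\rm VD}_1)\qquad&\mathop{\wsup}_{T}\ -(F+I_C+T\circ G)^*(0),\\
({\rm VD}_2)\qquad&\mathop{\wsup}_{L',\,T}\ -\big[F^*(L')\uplus(I_C+T\circ G)^*(-L')\big],\\
({\rm VD}_3)\qquad&\mathop{\wsup}_{L',\,L'',\,T}\ -\big[F^*(L')\uplus I_C^*(L'')\uplus(T\circ G)^*(-L'-L'')\big].
\end{align*}
The variables are linear operators $L',L''\colon\RR^n\to Y$ and positive operators $T\colon Z\to Y$, and $U\uplus V=\wsup(U+V)$. They proved stable strong duality for all three problems when the data are convex and satisfy a Slater condition and two continuity conditions; see \cite{DL2} for other regularity conditions. The last two problems have the advantage that the data are conjugated separately. Their definition needs no convexity, so one may ask how far beyond convex problems they remain useful.

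We answer this question for \emph{integer problems}. By this we mean that $\dom F$, $C$ and $\dom G$ are all contained in the grid
\[
Q_n:=\{0,1,\dots,q-1\}^n,\qquad q\ge2 .
\]
When $Y=\RR$, the problems $({\rm VD}_2)$ and $({\rm VD}_3)$ are then forms of Lagrangian decomposition \cite{GK}. They depend only on the convex envelopes of the summands, and they can be strictly weaker than $({\rm VD}_1)$. When $m\ge2$, operator multipliers see more than convex hulls. Dunbar, Sinha and Schaefer \cite{DSS} and Brun, Perini, Sinha and Schaefer \cite{BPSS} showed that Lagrangian bounds for multiobjective integer programs can improve on convex hull bounds, and an algorithm for computing such bounds appears in \cite{Alg}. These are the closest works known to us. They concern the Lagrange dual, and we know of no earlier lower bound on the size of the solutions of $({\rm VD}_2)$ or $({\rm VD}_3)$.

For $m\ge2$ the three duals of an integer problem are equally strong. This follows quickly from the classical idea of aggregating integer equations into one \cite{Bradley,GW}, and it is only our starting point. The aim of the paper is to show that this extension of \cite{DL} is exponentially expensive, and to find the exponential rates. Let $m\ge2$, $K$ and $q$ be fixed, and let $n\to\infty$.

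\begin{itemize}
\item[(I)] There are explicit integer problems of polynomial size, with convex piecewise affine data and a Slater point, for which one multiplier of norm one solves $({\rm VD}_1)$. Up to polynomial factors, the least norm of an optimal solution is $q^{n/(m-1)}$ for $({\rm VD}_2)$ and $\lceil3q^2/4\rceil^{n/(m-1)}$ for $({\rm VD}_3)$ (Theorem \ref{thm:main}). For binary variables the rate of $({\rm VD}_i)$ is thus $i^{\,n/(m-1)}$, $i=1,2,3$. Theorem \ref{thm:upper} gives matching upper bounds for all integer problems, in proportion to the size of the data, of the Lagrange multiplier and of the value to be attained.

\item[(II)] Let $K$ be polyhedral. In the same problems, at every optimal solution of $({\rm VD}_2)$ or $({\rm VD}_3)$, each of the conjugates has $q^n/n^{O(1)}$ nondominated points. The trivial upper bound is $q^n$. So more objectives lower the exponential rate of the operators, but not that of the conjugates.

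\item[(III)] Exponentially large operators are needed for strong duality with $({\rm VD}_3)$ even in a biobjective perfect matching problem on a bipartite multigraph, with linear costs of size $O(n)$ (Theorem \ref{thm:matching}).
\end{itemize}

Section 2 fixes the notation and rewrites the dual problems as systems of inequalities. Section 3 states two basic lemmas, one on packing and one on covering. Section 4 contains the upper bound. Section 5 proves the lower bounds for sums of $k$ mappings, and Section 6 applies them to the dual problems. The lemmas of Section 3 are proved in the appendices.

\section{Preliminaries, Notation and First Results}

From now on $m\ge2$, and $e\in\inte K$ is fixed. The letter $c$ denotes positive constants that depend only on $K$, $e$, $q$ and the number $k$ of summands. We write $\LL_+(S,K)$ for the continuous linear operators $T$ with $T(S)\subset K$. The indicator mapping $I_D$ equals $0$ on $D$ and $+\infty_Y$ elsewhere, and $T\circ G=+\infty_Y$ outside $\dom G$.

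\medskip
\noindent{\it Norms.} We use the scalarizing functional $\psi(y):=\inf\{t\in\RR: y\in te-K\}$ of \cite{GerthW}. It is finite and sublinear, and
\[
\psi(y+te)=\psi(y)+t,\qquad \psi(y)<0\iff y\in-\inte K,\qquad \psi(y)\le0\iff y\in-K .
\]
The formula $\|y\|:=\max\{\psi(y),\psi(-y)\}$ defines a norm on $Y$. For a linear operator $L\in\LL(\RR^n,Y)$, let $\|L\|$ be the largest norm of a column of $L$. If $K=\RR^m_+$ and $e=(1,\dots,1)$, then $\psi(y)=\max_iy_i$, and $\|L\|$ is the largest absolute value of an entry.

\medskip
\noindent{\it Weak suprema and WS-sums.} The following notions and facts are taken from \cite[Sections 2 and 3]{DL}; weak suprema are understood as in \cite{Tanino}. For $\emptyset\ne M\subset Y$ one has $\wsup M=\{+\infty_Y\}$ if $M-\inte K=Y$, and otherwise
\begin{equation}\label{eq:wsup}
\wsup M=\cl(M-\inte K)\setminus(M-\inte K),\qquad \wsup M-\inte K=M-\inte K .
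\end{equation}
Further, $\winf M=-\wsup(-M)$ and $\wmax M=M\cap\wsup M$. The class $\Pp$ consists of the sets $U$ such that $U-\inte K$, $U$ and $U+\inte K$ partition $Y$. It contains the sets in \eqref{eq:wsup} and their negatives. For $U,V\in\Pp$,
\begin{equation}\label{eq:part}
U+K=Y\setminus(U-\inte K),\qquad U-K=U\cup(U-\inte K)=\cl(U-\inte K),
\end{equation}
and $U\preccurlyeq_KV$ means $U\subset V-K$. The WS-sum satisfies $U_1\uplus\dots\uplus U_k=\wsup(U_1+\dots+U_k)$.

By \eqref{eq:wsup} and \eqref{eq:part}, $M\subset\wsup M-K$ for bounded $M$, and $\wsup M-K=M-K$ for finite $M$. We measure the size of $U\in\Pp$ by
\[
\nu(U):=\inf\{|M|: M\subset Y\text{ is finite and }U=\wsup M\}\in\{1,2,\dots,\infty\}.
\]
For finite $M$, the number $\nu(\wsup M)$ counts the nondominated (that is, $K$-maximal) points of $M$.

\medskip
\noindent{\it Conjugates and extended epigraphs.} Call a proper mapping $F$ \emph{bounded} if $\dom F$ and $F(\dom F)$ are bounded. Its conjugate is $F^*(L):=\wsup(L-F)(\dom F)\in\Pp$, and
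\[
\epi F^*:=\{(L,y): y\in F^*(L)+K\},\qquad
\exepi F^*:=\{(L,U): U\in\Pp,\ F^*(L)\preccurlyeq_KU\}.
\]
The $\boxplus$-sum of extended epigraphs adds the operators and takes the WS-sum of the sets. The mapping $\Psi$ replaces each pair $(L,U)$ by the pairs $(L,y)$ with $y\in U\cap Y$.

\begin{definition}
Let $F_1,\dots,F_k$ be bounded mappings. A \emph{certificate} of $(L,y)$ is a family $(L_1,\dots,L_k)$ of linear operators such that $\sum_jL_j=L$ and $y\in[F_1^*(L_1)\uplus\dots\uplus F_k^*(L_k)]+K$.
\end{definition}

\begin{proposition}\label{pro:cert}
Let $F_1,\dots,F_k$ be bounded mappings.
\begin{itemize}
\item[\rm(i)] Operators $L_1,\dots,L_k$ with sum $L$ form a certificate of $(L,y)$ if and only if
\begin{equation}\label{eq:cert}
\psi\Big(y+\sum_{j=1}^k(F_j-L_j)(x^j)\Big)\ge0\qquad\text{for all }x^j\in\dom F_j,\ j=1,\dots,k .
\end{equation}
\item[\rm(ii)] $(L,y)$ has a certificate if and only if $(L,y)\in\Psi(\exepi F_1^*\boxplus\dots\boxplus\exepi F_k^*)$.
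\end{itemize}
\end{proposition}

\begin{proof}
Put $M:=\sum_j(L_j-F_j)(\dom F_j)$ and $V:=F_1^*(L_1)\uplus\dots\uplus F_k^*(L_k)$. By \eqref{eq:wsup}, $V-\inte K=M-\inte K$. By \eqref{eq:part}, $y\in V+K$ means $y\notin M-\inte K$, and this is \eqref{eq:cert}.

For (ii), suppose $y\in V+y'$ with $y'\in K$. Then $y\in U_1\uplus\dots\uplus U_k$, where $U_1=F_1^*(L_1)+y'$ and $U_j=F_j^*(L_j)$ for $j>1$. Conversely, let $y\in U_1\uplus\dots\uplus U_k$ with $F_j^*(L_j)\preccurlyeq_KU_j$. Then $M\subset\sum_jU_j-K$ and $y\notin\sum_jU_j-\inte K$, so $y\notin M-\inte K$.
\end{proof}

\noindent{\it Dual solutions.} Let (VP) be an integer problem, and let $\mathcal D\in\Pp$ be the value of the objective of $({\rm VD}_i)$ at a feasible point. We say that this point \emph{certifies} $y$ if $y\in\mathcal D-K$. Equivalently, its operators give a certificate of $(0,-y)$ for the $i$ mappings that are conjugated in $({\rm VD}_i)$. By Proposition \ref{pro:cert}, $(L',L'',T)$ certifies $y$ if and only if
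\begin{equation}\label{eq:dual}
\psi\big(F(x^1)+T(G(x^3))-L'(x^1-x^3)-L''(x^2-x^3)-y\big)\ge0
\end{equation}
for all $x^1\in\dom F$, $x^2\in C$ and $x^3\in\dom G$. For $({\rm VD}_2)$ one keeps only the triples with $x^2=x^3$, and for $({\rm VD}_1)$ only those with $x^1=x^2=x^3$.

As in \cite{DL}, \emph{strong duality} means $\winf({\rm VP})=\wmax({\rm VD}_i)$. A feasible point of $({\rm VD}_i)$ is an \emph{optimal solution} if its value meets $\wsup({\rm VD}_i)$.

\begin{remark}\label{rem:strong}
Strong duality holds if and only if every point of $V:=\winf({\rm VP})$ is certified by some feasible point of $({\rm VD}_i)$. Necessity is clear. For sufficiency, weak duality \cite[Proposition 6.1]{DL} gives $\mathcal D\subset V-K$ for every value $\mathcal D$. Hence $V$ misses $\mathcal D-\inte K$, and by \eqref{eq:part} a point of $V\cap(\mathcal D-K)$ lies in $\mathcal D$. The union of all values therefore lies between $V$ and $V-K$, and its weak maximum is $V$.
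\end{remark}

\section{Tools and Basic Lemmas}

\subsection{Separating Families of Operators}

For integers $k,q\ge2$ put
\[
\beta_k(q):=\begin{cases}(r+1)^k-r^k&\text{if }q=2r+1,\\ k\,r^{k-1}&\text{if }q=2r.\end{cases}
\]
In particular,
\[
\beta_2(q)=q,\qquad\beta_3(q)=\lceil3q^2/4\rceil,\qquad\beta_k(2)=k .
\]
For $z\in\RR^k$ let $\osc z:=\max_jz_j-\min_jz_j$, and let $\one:=(1,\dots,1)$.

\begin{lemma}\label{lem:lattice}
\begin{itemize}
\item[\rm(i)] There is a set $B\subset\{0,\dots,q-1\}^k$ with $\beta_k(q)$ elements such that $1\le\osc(b-b')\le q-1$ for all distinct $b,b'\in B$.
\item[\rm(ii)] There is a subgroup $\Lambda\subset\ZZ^k$ of index $\beta_k(q)$ such that $\one\in\Lambda$ and $\osc z\ge q$ for all $z\in\Lambda\setminus\ZZ\one$.
\end{itemize}
\end{lemma}

\begin{proof} See Appendix A. \end{proof}

\begin{definition}
Operators $P_1,\dots,P_k\in\LL(\RR^p,Y)$ form a \emph{separating family on $Q_p$} if $\sum_jP_j=0$ and
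\[
\psi\Big(\sum_{j=1}^kP_jx^j\Big)\ge1\qquad\text{whenever }x^1,\dots,x^k\in Q_p\text{ are not all equal.}
\]
\end{definition}

\begin{lemma}[Basic lemma 1]\label{lem:basic1}
Let $p\ge1$ and $k\ge2$.
\begin{itemize}
\item[\rm(i)] Every separating family on $Q_p$ satisfies $\displaystyle\max_j\|P_j\|\ge\frac{\beta_k(q)^{p/(m-1)}-1}{2kpq}$.
\item[\rm(ii)] Some separating family on $Q_p$ satisfies $\max_j\|P_j\|\le c\,\beta_k(q)^{p/(m-1)}$.
\end{itemize}
\end{lemma}

\begin{proof} See Appendix B. \end{proof}

\begin{remark}
We claim no novelty for Lemma \ref{lem:lattice}. It describes a diameter perfect code in the sense of \cite{AAK}. For odd $q$ it is the lattice tiling by notched cubes \cite{Stein,BE}, and for even $q$ the lattice comes from the root lattice $A_{k-1}$. For $m=q=2$, the counting in Lemma \ref{lem:basic1}(i) is of the kind used for sets with distinct subset sums ($k=2$) and for subset sums without three-term progressions ($k=3$); see \cite{ES,Korsky}.
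\end{remark}

\subsection{Half-Spaces That Are Hard to Cover}\label{sec:hash}

If $K$ is polyhedral, write $K=\{y:\lambda_h(y)\ge0,\ h=1,\dots,\tau\}$ with linear forms $\lambda_h$. Otherwise put $\tau:=1$. For integers $1\le p\le n$ let
\[
\ell:=\lceil n\log_2q\rceil+1,\qquad \pi:=\text{the least prime}\ \ge8qn\ell^{2\tau},\qquad W:=nq\pi .
\]
These numbers do not depend on $p$, and they are polynomially bounded in $n$ by Bertrand's postulate. For $\alpha\in\{0,\dots,\pi-1\}$ and $t\in\{0,\dots,W-1\}$ define
\[
w_\alpha(x):=\sum_{i=1}^p(\alpha^{i-1}\bmod\pi)\,x_i,\qquad H_{\alpha,t}:=\{x\in Q_p: w_\alpha(x)\ge t\},
\]
with $0^0=1$. The letters $\alpha$ and $t$ range over these two sets whenever they index $w_\alpha$ or $H_{\alpha,t}$. On $Q_p$ the values of $w_\alpha$ are integers in $[0,W-1]$. A nonzero polynomial of degree less than $p$ has fewer than $p$ roots modulo $\pi$, and $\pi>q$. Hence
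\begin{equation}\label{eq:hash}
|\{\alpha: w_\alpha(x)=w_\alpha(x')\}|<p\le\frac{\pi}{8\ell^{2\tau}}\qquad\text{for distinct }x,x'\in Q_p .
\end{equation}

A single half-space $H_{\alpha,t}$ is the inverse image of one translate of $-K$ under a suitable linear mapping. The next lemma shows that no mapping, linear or not, comes close to doing this for all of these polynomially many half-spaces at once.

\begin{lemma}[Basic lemma 2]\label{lem:basic2}
Let $K$ be polyhedral. For every mapping $\Theta\colon Q_p\to Y$ there are $\alpha$ and $t$ such that every finite set $M\subset Y$ with $H_{\alpha,t}=\Theta^{-1}(M-K)$ satisfies
\[
|M|\ge\frac{q^p}{16\,W\ell^{3\tau}} .
\]
\end{lemma}

\begin{proof} See Appendix C. \end{proof}

\begin{remark}
The proof borrows the dyadic decomposition used in orthogonal range searching \cite{Bentley} and universal hashing \cite{CW}. The idea that a random linear form has few minimizers comes from the isolation lemma \cite{MVV}.
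\end{remark}

\section{Representations of Epigraphs of Conjugate Mappings on a Grid}

For two or three convex mappings under continuity conditions, the equality in the next theorem is \cite[Lemma 3.4]{DL}. On a grid it comes from aggregation. What we need is the accompanying estimate, which Section 5 shows to be sharp up to a polynomial factor.

\begin{theorem}[Representation with a bound on the operators]\label{thm:upper}
Let $F_1,\dots,F_k$, $k\ge2$, be proper mappings whose domains lie in $Q_n$ and have a common point. Then
\[
\epi(F_1+\dots+F_k)^*=\Psi(\exepi F_1^*\boxplus\dots\boxplus\exepi F_k^*).
\]
Moreover, every pair $(0,y)$ in this set has a certificate with
\[
\max_j\|L_j\|\le c\,\rho\,\beta_k(q)^{n/(m-1)},\qquad\text{where }\ \rho:=\|y\|+\sum_{j=1}^k\ \max_{x\in\dom F_j}\|F_j(x)\| .
\]
\end{theorem}

\begin{proof}
By Proposition \ref{pro:cert}(i) for a single mapping, $(L,y)\in\epi(\sum_jF_j)^*$ means that \eqref{eq:cert} holds for the tuples with $x^1=\dots=x^k$, whenever $\sum_jL_j=L$. With Proposition \ref{pro:cert}(ii) this gives the inclusion ``$\supset$''.

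Now let $(0,y)\in\epi(\sum_jF_j)^*$. Take a separating family on $Q_n$ from Lemma \ref{lem:basic1}(ii) and put $L_j:=-\rho P_j$. If the $x^j$ are all equal, \eqref{eq:cert} holds by assumption. Otherwise sublinearity gives
\[
\psi\Big(y+\sum_jF_j(x^j)+\rho\sum_jP_jx^j\Big)\ge\rho\,\psi\Big(\sum_jP_jx^j\Big)-\Big\|y+\sum_jF_j(x^j)\Big\|\ge0 .
\]
So $(L_1,\dots,L_k)$ is a certificate with the required bound. For a general pair $(L,y)$, replace $F_1$ by $F_1-L$.
\end{proof}

\begin{corollary}\label{cor:equal}
Let {\rm(VP)} be an integer problem, and let $T$ certify $y$ in $({\rm VD}_1)$. Then $y$ is certified by a point $(L',T)$ of $({\rm VD}_2)$ and by a point $(L',L'',T)$ of $({\rm VD}_3)$. In particular, strong duality for $({\rm VD}_1)$ implies strong duality for $({\rm VD}_2)$ and $({\rm VD}_3)$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:upper} to $(F,\,I_C+T\circ G)$ and to $(F,\,I_C,\,T\circ G)$, and use Remark \ref{rem:strong}.
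\end{proof}

\begin{remark}
It is not enough that one domain is finite and the other mapping is convex. Take $n=1$, $K=\RR^2_+$, $e=(1,1)$, $F_2=I_{\{0,1\}}$, and $F_1(x)=(|2x-1|-1,\,-1)$ with domain $[-1,2]$. Then $(0,0)\in\epi(F_1+F_2)^*$. A certificate with $L_1x=(ax,bx)$ would satisfy
\[
\max\{\,|2x-1|-1-a(x-x'),\ -1-b(x-x')\,\}\ge0\qquad\text{for }x\in[-1,2],\ x'\in\{0,1\}.
\]
For $x$ near $x'$ the second term is negative. So $x'=0$ forces $a=-2$, while $x'=1$ forces $a=2$.
\end{remark}

\section{Vector Farkas Lemmas: Lower Bounds for Certificates}

Theorem \ref{thm:upper} is a vector Farkas lemma. It says that the inequality
\[
F_1(x)+\dots+F_k(x)-L(x)+y\notin-\inte K\qquad\text{for all }x
\]
holds exactly when $(L,y)$ has a certificate. We first give a condition that forces certificates to be large, and then construct mappings that satisfy it. The notation is that of Subsection \ref{sec:hash}, and the indices $j\in\{1,\dots,k\}$ are read modulo $k$.

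\subsection{General Lower Bounds}

Write the points of $\RR^n$ as $(x,u)\in\RR^p\times\RR^{n-p}$, and consider the following condition.

\medskip
\noindent\begin{tabular}{c|l}
$(H)$&\begin{minipage}{0.86\textwidth}
For all $\alpha$, $t$ and $j$ there is $u\in\RR^{n-p}$ such that $F_j(x,u)=0$ for $x\in H_{\alpha,t}$, \ $F_{j+1}(x,u)=0$ for $x\in Q_p\setminus H_{\alpha,t}$, and $F_i(x,u)=0$ for $x\in Q_p$ and $i\notin\{j,j+1\}$.
\end{minipage}
\end{tabular}

\begin{theorem}[Lower bounds for certificates]\label{thm:lower}
Let the bounded mappings $F_1,\dots,F_k$, $k\ge2$, satisfy $(H)$. Let $\varepsilon>0$, and let $(L_1,\dots,L_k)$ be a certificate of $(0,-\varepsilon e)$.
\begin{itemize}
\item[\rm(i)] One has $\displaystyle\max_j\|L_j\|\ge\varepsilon\,\frac{\beta_k(q)^{p/(m-1)}-1}{2kpq}$.
\item[\rm(ii)] Let $K$ be polyhedral. Suppose that $(L_j,U_j)\in\exepi F_j^*$ for all $j$ and that $-\varepsilon e\in(U_1\uplus\dots\uplus U_k)+K$. Then
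\[
\nu(U_j)\ge\frac{q^p}{16\,W\ell^{3\tau}}\qquad\text{for every }j .
\]
In particular, this holds for $U_j=F_j^*(L_j)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $x^1,\dots,x^k\in Q_p$ be not all equal. By \eqref{eq:hash} there is $\alpha$ for which the numbers $w_\alpha(x^i)$ are not all equal. Since the indices are cyclic, $w_\alpha(x^j)>w_\alpha(x^{j+1})$ for some $j$. Put $t:=w_\alpha(x^j)$ and take $u$ from $(H)$. Then $F_i(x^i,u)=0$ for all $i$. As $\sum_iL_i(0,u)=0$, inequality \eqref{eq:cert} becomes
\[
\psi\Big(-\sum_iL_i(x^i,0)\Big)\ge\varepsilon .
\]
Hence the operators $P_ix:=-\varepsilon^{-1}L_i(x,0)$ form a separating family on $Q_p$, and Lemma \ref{lem:basic1}(i) applies.

(ii) $\bullet$ {\it Step 1.} By \eqref{eq:wsup} and \eqref{eq:part}, $-\varepsilon e\notin\sum_iU_i-\inte K$. Since $K+\varepsilon e\subset\inte K$, it follows that
\begin{equation}\label{eq:zero}
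0\notin U_1+\dots+U_k-K .
\end{equation}
Also, for every $i$,
\begin{equation}\label{eq:below}
(L_i-F_i)(\dom F_i)\subset F_i^*(L_i)-K\subset U_i-K .
\end{equation}

$\bullet$ {\it Step 2.} Fix $j$. Let $\alpha$ and $t$ be given by Lemma \ref{lem:basic2} for $\Theta(x):=L_j(x,0)$, and take $u$ from $(H)$. We claim that
\begin{equation}\label{eq:recover}
H_{\alpha,t}=\{x\in Q_p: L_j(x,u)\in U_j-K\}.
\end{equation}
If $x\in H_{\alpha,t}$, then $F_j(x,u)=0$, and \eqref{eq:below} gives $L_j(x,u)\in U_j-K$. If $x\in Q_p\setminus H_{\alpha,t}$, then $F_i(x,u)=0$ for all $i\ne j$, so $L_i(x,u)\in U_i-K$ for all $i\ne j$. Because $\sum_iL_i(x,u)=0$, relation \eqref{eq:zero} then excludes $L_j(x,u)\in U_j-K$. This proves the claim.

$\bullet$ {\it Step 3.} Let $U_j=\wsup M$ with $M$ finite, so that $U_j-K=M-K$. Then \eqref{eq:recover} says that $H_{\alpha,t}=\Theta^{-1}(M'-K)$ for the translate $M':=M-L_j(0,u)$. The bound on $|M|$ follows from the choice of $\alpha$ and $t$.
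\end{proof}

Part (ii) shows that the freedom to replace $F_j^*(L_j)$ by a larger set, which the extended epigraph provides, does not give short certificates.

\subsection{Convex Piecewise Affine Data}\label{sec:data}

Let $s:=\lceil\log_2(k\pi W)\rceil$ and $p:=n-s-1$. Then
\begin{equation}\label{eq:loss}
n-p=O(\log n),
\end{equation}
so $p\ge1$ for large $n$. Write the points of $\RR^n$ as $\xi=(x,v,\eta)\in\RR^p\times\RR^s\times\RR$, and put
\[
D:=Q_p\times\{0,1\}^s\times\{0,1\}\subset Q_n .
\]
The variable $\eta$ is used only in Section 6. Give each $a\in\{0,1\}^s$ a \emph{label} $(\alpha_a,t_a,j_a)$ in such a way that all $k\pi W$ triples $(\alpha,t,j)$ occur, for instance by running through them cyclically. Define the affine functions
\[
\delta_a(v):=\sum_{h:\,a_h=0}v_h+\sum_{h:\,a_h=1}(1-v_h)
\]
and, for $j=1,\dots,k$,
\begin{align*}
f_j(\xi):=\max\Big\{0,\ &\max_{a:\,j_a=j}\big[t_a-w_{\alpha_a}(x)-W\delta_a(v)\big],\\
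&\max_{a:\,j_a=j-1}\big[w_{\alpha_a}(x)-t_a+1-W\delta_a(v)\big]\Big\}.
\end{align*}
Each $f_j$ is a maximum of at most $n^c$ affine functions with integer coefficients of absolute value at most $n^c$. We call such a convex function \emph{small}.

Let $\xi\in D$. For $a\ne v$ we have $\delta_a(v)\ge1$, so the corresponding brackets are nonpositive. Hence, if $v$ has the label $(\alpha,t,j)$, then
\begin{equation}\label{eq:values}
f_j(\xi)=(t-w_\alpha(x))_+,\qquad f_{j+1}(\xi)=(w_\alpha(x)-t+1)_+,\qquad f_i(\xi)=0\ \text{ for the other }i .
\end{equation}
In particular,
\begin{equation}\label{eq:sum}
0\le f_i\le W\qquad\text{and}\qquad f_1+\dots+f_k\ge1\qquad\text{on }D .
\end{equation}

\begin{corollary}[The rate for $k$ summands]\label{cor:k}
Fix $K$, $q$ and $k\ge2$. Let $n$ be large, and put $F_j:=f_je+I_D$. Then $(0,-e)\in\epi(F_1+\dots+F_k)^*$, and the infimum $R_n$ of $\max_j\|L_j\|$ over the certificates of this pair satisfies
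\[
n^{-c}\,\beta_k(q)^{n/(m-1)}\le R_n\le n^{c}\,\beta_k(q)^{n/(m-1)} .
\]
If $K$ is polyhedral, every such certificate satisfies $n^{-c}q^n\le\nu(F_j^*(L_j))\le q^n$ for all $j$.
\end{corollary}

\begin{proof}
The first assertion follows from \eqref{eq:sum}. By \eqref{eq:values}, condition $(H)$ holds with $u=(v,0)$. The lower bounds now follow from Theorem \ref{thm:lower} and \eqref{eq:loss}. The upper bounds follow from Theorem \ref{thm:upper}, where $\rho\le1+kW$, and from $|D|\le q^n$.
\end{proof}

\section{Lagrange and Fenchel-Lagrange Duality for Integer Vector Problems}

Take the functions of Subsection \ref{sec:data} with $k=3$. Let $Z=\RR$ and $S=\RR_+$, and let $({\rm VP}_n)$ be the integer problem given by $\dom F=\dom G=D$ and
\[
F(\xi)=(f_1(\xi)+\eta)\,e,\qquad C=\{\xi\in D: f_2(\xi)\le0\},\qquad G(\xi)=f_3(\xi)-\eta .
\]
It is defined by three small convex functions on the integer points of a box. Let $T_0\in\LL_+(S,K)$ be the operator $T_0(z):=ze$, which has norm one. Since $F(D)\subset K$, the zero point of each dual problem certifies the trivial bound $0$. Our main result gives the cost of certifying $\varepsilon e$ for any $\varepsilon>0$.

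\begin{theorem}[Size of Fenchel-Lagrange dual solutions]\label{thm:main}
Fix $m\ge2$, $K$, $e$ and $q$. There is $c>0$ such that the following statements hold for all large $n$ and all $\varepsilon>0$.
\begin{itemize}
\item[\bf(a)] $({\rm VP}_n)$ has a Slater point, and $\winf({\rm VP}_n)=e+\bd K$. This set is the value of $({\rm VD}_1)$ at $T_0$. Strong duality holds for all three dual problems, and a dual point is optimal if and only if it certifies $e$.

\item[\bf(b)] Every point $(L',T)$ of $({\rm VD}_2)$ that certifies $\varepsilon e$ satisfies
\[
\|L'\|\ge\varepsilon\,n^{-c}\,q^{\,n/(m-1)} .
\]
Some optimal solution $(L',T_0)$ satisfies $\|L'\|\le n^{c}\,q^{\,n/(m-1)}$.

\item[\bf(c)] Every point $(L',L'',T)$ of $({\rm VD}_3)$ that certifies $\varepsilon e$ satisfies
\[
\|L'\|+\|L''\|\ge\varepsilon\,n^{-c}\,\lceil3q^2/4\rceil^{\,n/(m-1)} .
\]
Some optimal solution $(L',L'',T_0)$ satisfies $\|L'\|+\|L''\|\le n^{c}\,\lceil3q^2/4\rceil^{\,n/(m-1)}$.

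\item[\bf(d)] Let $K$ be polyhedral. At every point of $({\rm VD}_2)$ or $({\rm VD}_3)$ that certifies $\varepsilon e$, each of the two or three conjugates $U$ in the dual objective satisfies
\[
n^{-c}q^n\le\nu(U)\le q^n .
\]
\end{itemize}
\end{theorem}

\begin{proof}
$\bullet$ {\it Step 1. Proof of {\rm(a)}.} Let $v$ have the label $(\alpha,t,j)=(0,1,1)$. By \eqref{eq:values}, $(f_1,f_2,f_3)=(1,0,0)$ at the two points $(0,v,\eta)$. So $(0,v,1)$ lies in $C$ and has $G=-1$, while $(0,v,0)$ lies in $C$ and has $F=e$ and $G=0$.

On $C$ we have $F+T_0\circ G=(f_1+f_3)e$, and $f_1+f_3\ge1$ by \eqref{eq:sum}. At feasible points, $f_1+\eta\ge f_1+f_3\ge1$. Thus $(F+T_0\circ G)(C)$ and the image of the feasible set under $F$ both contain $e$ and lie in $e+K$. Both therefore have the weak infimum $e+\bd K$.

Strong duality follows from Remark \ref{rem:strong} and Corollary \ref{cor:equal}. A dual value that meets $e+\bd K$ certifies $e$. Conversely, a dual value that certifies $e$ contains $e$, by Remark \ref{rem:strong}.

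$\bullet$ {\it Step 2. The upper bounds.} Apply Theorem \ref{thm:upper} with $y=-e$ to $(F,\,I_C+T_0\circ G)$ and to $(F,\,I_C,\,T_0\circ G)$. In both cases $\rho\le2W+2$. Since $\beta_2(q)=q$ and $\beta_3(q)=\lceil3q^2/4\rceil$, this gives the optimal solutions in (b) and (c). The upper bound in (d) holds because $|D|\le q^n$.

$\bullet$ {\it Step 3. Condition $(H)$.} Let $T\in\LL_+(S,K)$ be arbitrary, and consider points of $D$ with $\eta=0$. There the mappings $F$, $I_C$ and $T\circ G$ vanish wherever $f_1$, $f_2$ and $f_3$, respectively, vanish. By \eqref{eq:values}, the triple $(F,\,I_C,\,T\circ G)$ satisfies $(H)$ with $k=3$.

The pair $(F,\,I_C+T\circ G)$ satisfies $(H)$ with $k=2$. For $j=1$, take $v$ with the label $(\alpha,t,1)$. Then $f_1=0$ for $x\in H_{\alpha,t}$, and $f_2=f_3=0$ for $x\notin H_{\alpha,t}$. For $j=2$, take $v$ with the label $(\alpha,t,3)$. Then $f_2=f_3=0$ for $x\in H_{\alpha,t}$, and $f_1=0$ for $x\notin H_{\alpha,t}$.

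$\bullet$ {\it Step 4. The lower bounds.} If $(L',T)$ certifies $\varepsilon e$, then $(L',-L')$ is a certificate of $(0,-\varepsilon e)$ for the pair in Step 3. If $(L',L'',T)$ certifies $\varepsilon e$, then $(L',L'',-L'-L'')$ is such a certificate for the triple. Theorem \ref{thm:lower} and \eqref{eq:loss} give the lower bounds in (b), (c) and (d).
\end{proof}

\begin{remark}
(a) Without the integrality requirement, and with $F$ and $G$ given by their formulas on all of $\RR^n$, the problem $({\rm VP}_n)$ satisfies every hypothesis of \cite[Corollary 6.1]{DL}. Integrality is thus the only departure from the setting of that result.

(b) The entries of the operators in Theorem \ref{thm:main}(b) and (c) have $O(n)$ digits before the decimal point. So these parts bound magnitudes, and only part (d) bounds the length of a list. Part (d) does not involve the norm or $\varepsilon$.

(c) We have not optimized the polynomial factors, and we do not know whether Theorem \ref{thm:main}(d) has an analogue for cones that are not polyhedral.
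\end{remark}

The last result shows that large operators are also needed for a linear problem with a totally unimodular constraint matrix. Let $K=\RR^2_+$, $e=(1,1)$ and $N\ge2$. Take $N$ disjoint hexagons, and number the sides of each cyclically by $1,\dots,6$. The \emph{left} vertices lie between the sides $(1,2)$, $(3,4)$ and $(5,6)$. The \emph{right} vertices lie between the sides $(2,3)$, $(4,5)$ and $(6,1)$. In hexagon $l\in\{1,\dots,N\}$, replace side $i$ by two parallel edges: a \emph{free} edge of cost $0$ and a \emph{costly} edge of cost $4N+(-1)^il$.

This bipartite multigraph has $n=12N$ edges. For $x\in\{0,1\}^n$, let $\kappa(x)$ be the cost of the edge set $x$, and let $\deg_r(x)$ be its degree at a vertex $r$. With $\dom F=\dom G=\{0,1\}^n$ and $S=\RR_+$, put
\begin{gather*}
F(x)=(\kappa(x),-\kappa(x)),\qquad G(x)=\sum_{r\text{ right}}|\deg_r(x)-1|,\\
C=\{x\in\{0,1\}^n:\deg_r(x)=1\text{ for all left }r\}.
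\end{gather*}
The feasible points of this problem are the perfect matchings.

\begin{theorem}[Biobjective matching]\label{thm:matching}
The point $\bar y:=(8N+1,\,-8N+1)$ belongs to the weak infimum of this problem, and each of the three dual problems has a point that certifies it. In $({\rm VD}_1)$ and $({\rm VD}_2)$, operators of norm at most $5N$ suffice. In $({\rm VD}_3)$, every point that certifies $\bar y$ satisfies
\[
\|L'\|+\|L''\|\ge\frac{2^N-1}{16N}.
\]
\end{theorem}

\begin{proof}
$\bullet$ {\it Step 1.} The costs of the costly edges lie in $[3N,5N]$. So an edge set has cost $8N$ exactly when it contains precisely two costly edges, and these lie in one hexagon on sides of opposite parity. In each hexagon a perfect matching uses only odd sides or only even sides. Hence no perfect matching has cost $8N$. On the other hand, some perfect matching has cost $(4N+2)+(4N-1)=8N+1$. Since
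\[
\psi(F(x)-\bar y)=|\kappa(x)-8N|-1,
\]
the minimum of $\psi(F(x)-\bar y)$ over the feasible set is $0$. This means that $\bar y$ lies in the weak infimum.

At the infeasible points of $C$ we have $G\ge1$. By \eqref{eq:dual}, $T_0$ certifies $\bar y$ in $({\rm VD}_1)$, and $((\kappa,-\kappa),T_0)$ certifies it in $({\rm VD}_2)$. Corollary \ref{cor:equal} gives a point of $({\rm VD}_3)$ that certifies it.

$\bullet$ {\it Step 2.} Let $(L',L'',T)$ certify $\bar y$, and put $L:=L'+L''$. Suppose that $x\in C$, $\kappa(x)=8N$ and $G(x')=0$. Then $F(x)-\bar y=-e$, and \eqref{eq:dual} for the triple $(x,x,x')$ gives
\begin{equation}\label{eq:match}
\psi(L(x'-x))\ge1 .
\end{equation}
For a nonzero $z\in\{-1,0,1\}^N$, let $x$ and $x'$ use the following sides of hexagon $l$:
\[
\begin{array}{c|ccc}
&z_l=0&z_l=1&z_l=-1\\\hline
x&1,3,5&1,4,5&3,6,2\\
x'&1,3,5&1,4,2&3,6,5
\end{array}
\]
In one hexagon with $z_l\ne0$, let both sets use the costly edges on their two common sides. Everywhere else let them use free edges. Then $x\in C$, $G(x')=0$ and $\kappa(x)=8N$.

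Moreover, $x'-x=\sum_lz_l(\chi_{l,2}-\chi_{l,5})$, where $\chi_{l,i}$ is the unit vector of the free edge on side $i$ of hexagon $l$. Define $Pz:=\sum_lz_lL(\chi_{l,2}-\chi_{l,5})$. By \eqref{eq:match}, $(P,-P)$ is a separating family on $\{0,1\}^N$. Lemma \ref{lem:basic1}(i) with $k=q=m=2$ yields $2\|L\|\ge\|P\|\ge(2^N-1)/(8N)$.
\end{proof}

\begin{remark}
Weighted sums of the two objectives show no such behaviour. After normalization they equal $\theta\kappa$ with $|\theta|\le1$. By Egerv\'ary's theorem \cite[Chapter 17]{Schrijver}, there are vertex potentials $\gamma_r$ whose sum over the two ends of any edge is at most its cost, and whose total is the optimal value. As each component has six vertices, a basic solution gives $|\gamma_r|\le25N$. The scalar form of \eqref{eq:dual} then holds at the optimal value with $L'=\theta\kappa$, $L''=-\theta\kappa+\sum_{r\text{ right}}\gamma_r\deg_r$ and $T=25N$. So every scalarized problem has an exact Fenchel-Lagrange solution with entries $O(N)$.
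\end{remark}

\appendix

\section{Proof of Lemma \ref{lem:lattice}}

In both cases below, every vector of $B$ has entries in $\{0,\dots,r\}$ and least entry $0$. Hence the difference of two distinct vectors of $B$ is not constant, and its oscillation is at least $1$.

\medskip
$\bullet$ {\it The case $q=2r+1$.} Let $B$ consist of all $z\in\{0,\dots,r\}^k$ with $\min_jz_j=0$. It has $(r+1)^k-r^k$ elements, and differences have oscillation at most $2r$.

Let $\Lambda$ be the image of $\ZZ^k$ under the linear mapping $a\mapsto z$ given, with cyclic indices, by
\[
z_j=(r+1)a_j-ra_{j-1}=a_j+r(a_j-a_{j-1}).
\]
Its determinant is $(r+1)^k-r^k$, and it fixes $\one$. Suppose that $a$ is not constant. Then there is $j$ with $a_j=\max a>a_{j-1}$, so $z_j\ge\max a+r$. In the same way, $z_i\le\min a-r$ for some $i$. Hence $\osc z\ge2r+1$.

\medskip
$\bullet$ {\it The case $q=2r$.} Let $B$ be the union, over $j=1,\dots,k$, of the sets
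\[
B_j:=\{1,\dots,r\}^{j-1}\times\{0\}\times\{0,\dots,r-1\}^{k-j}.
\]
These sets are disjoint, because $j$ is the position of the first zero. So $|B|=kr^{k-1}$. Put $\theta:=(1/k,2/k,\dots,k/k)$. For $z\in B_j$, all entries of $z+\theta$ lie in $[\,j/k,\ r+j/k)$, so $\osc(z+\theta)<r$. Since $\osc$ is a seminorm, $\osc(z-z')<2r$ for all $z,z'\in B$.

Let
\[
\Lambda:=\Big\{ra+b\one: a\in\ZZ^k,\ \sum_ja_j=0,\ b\in\ZZ\Big\}.
\]
A basis is formed by $\one$ and the vectors $r(\chi_j-\chi_k)$, $j<k$, where the $\chi_j$ are the unit vectors. Its determinant has absolute value $kr^{k-1}$. A nonzero $a$ with sum zero has a positive and a negative entry, so $\osc(ra+b\one)\ge2r$. \qed

\section{Proof of Basic Lemma 1 (Lemma \ref{lem:basic1})}

Write $\beta:=\beta_k(q)$. We identify a tuple $(x^1,\dots,x^k)$ of vectors of $\RR^p$ with the $k\times p$ matrix that has these rows. The rows are all equal exactly when all columns are constant.

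\medskip
$\bullet$ {\it Proof of {\rm(i)}.} Let $R:=\max_j\|P_j\|$. For a matrix $\omega$ with rows $\omega^j$, put $P[\omega]:=\sum_jP_j\omega^j$. Since $\sum_jP_j=0$, adding a multiple of $\one$ to a column does not change $P[\omega]$.

Consider the $\beta^p$ matrices whose columns belong to the set $B$ of Lemma \ref{lem:lattice}(i). Each of them satisfies $\|P[\omega]\|\le kpqR$. Let $\omega\ne\omega'$ be two of them, and subtract from each column of $\omega-\omega'$ its least entry. The resulting matrix has entries in $\{0,\dots,q-1\}$ and a nonconstant column. So $d:=P[\omega]-P[\omega']$ satisfies $\psi(d)\ge1$, and by symmetry $\psi(-d)\ge1$. Therefore
\[
\|d+te\|=\max\{\psi(d)+t,\ \psi(-d)-t\}\ge1\qquad\text{for all }t\in\RR .
\]
The normed space $Y/\RR e$ has dimension $m-1$. In it, the open balls of radius $1/2$ around the images of the points $P[\omega]$ are disjoint, and they lie in a ball of radius $kpqR+1/2$. Comparing volumes gives $\beta^p\le(2kpqR+1)^{m-1}$, which is (i).

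\medskip
$\bullet$ {\it Proof of {\rm(ii)}, Step 1: one integer form.} Let $\Lambda$ be as in Lemma \ref{lem:lattice}(ii). Write $\ZZ^k/\Lambda$ as a direct sum of cyclic groups of orders $d_1,\dots,d_g\ge2$, so that $d_1\cdots d_g=\beta$. The group $\ZZ^k/\ZZ\one$ is free, so its projections onto these cyclic groups lift to $\ZZ$. This gives homomorphisms $\phi_h\colon\ZZ^k\to\ZZ$ with
\[
\phi_h(\one)=0,\qquad \Lambda=\{z: d_h\text{ divides }\phi_h(z)\text{ for all }h\}.
\]
Let $\gamma\ge1$ be an integer that bounds all $|\phi_h|$ on $\{0,\dots,q-1\}^k$. Put $N:=\lceil p/(m-1)\rceil$ and $E_h:=\gamma d_h^N$. For a matrix $z$ with columns $z_0,\dots,z_{N-1}$ define
\[
\Phi_h(z):=\sum_{i=0}^{N-1}d_h^{\,i}\,\phi_h(z_i),\qquad \Phi(z):=\sum_{h=1}^gE_1\cdots E_{h-1}\,\Phi_h(z).
\]
The linear form $\Phi$ has integer coefficients, and it vanishes when all columns are constant.

Now let $z$ have entries in $\{0,\dots,q-1\}$. Then $|\Phi_h(z)|\le E_h-1$, and so
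\[
|\Phi(z)|<E_1\cdots E_g=\gamma^g\beta^N .
\]
In particular, this number bounds the coefficients of $\Phi$.

Suppose that $z$ has a nonconstant column, and let $z_i$ be the first one. Then $1\le\osc z_i\le q-1$, so $z_i\notin\Lambda$, and some $d_h$ does not divide $\phi_h(z_i)$. For this $h$,
\[
\Phi_h(z)\equiv d_h^{\,i}\phi_h(z_i)\not\equiv0\pmod{d_h^{\,i+1}} .
\]
Let $h'$ be the least index with $\Phi_{h'}(z)\ne0$. As $|\Phi_{h'}(z)|<E_{h'}$, the number $\Phi(z)$ is not divisible by $E_1\cdots E_{h'}$. Hence $|\Phi(z)|\ge1$.

\medskip
$\bullet$ {\it Step 2: using $m-1$ directions.} Since $K$ is closed and pointed, some hyperplane through $0$ meets $K$ only at $0$. On this hyperplane $\psi$ is positive away from $0$. By compactness and scaling, the hyperplane has a basis $y_1,\dots,y_{m-1}$ such that $\psi(\sum_ba_by_b)\ge\max_b|a_b|$ for all real numbers $a_b$.

Pad the matrix $(x^1,\dots,x^k)$ with zero columns, and cut it into $m-1$ blocks $z^{(1)},\dots,z^{(m-1)}$ of $N$ columns each. Define the operators $P_j$ by the linear identity
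\[
\sum_{j=1}^kP_jx^j=\sum_{b=1}^{m-1}\Phi(z^{(b)})\,y_b .
\]
By Step 1 they form a separating family on $Q_p$. Moreover, $\|P_j\|\le\gamma^g\beta^N\max_b\|y_b\|\le c\,\beta^{p/(m-1)}$. \qed

\section{Proof of Basic Lemma 2 (Lemma \ref{lem:basic2})}

Put $N:=q^p\le2^{\ell-1}$ and $\sigma:=8\ell^{2\tau}$.

\medskip
$\bullet$ {\it Step 1. Cells.} For each $h=1,\dots,\tau$, number the points of $Q_p$ from $0$ to $N-1$ in increasing order of $\lambda_h(\Theta(x))$, breaking ties arbitrarily. An \emph{$h$-interval} is the set of points whose numbers lie in $[a2^i,(a+1)2^i)$, for integers $a\ge0$ and $0\le i<\ell$. A \emph{cell} is a nonempty set of the form $J_1\cap\dots\cap J_\tau$, where $J_h$ is an $h$-interval. Each point lies in at most $\ell^\tau$ cells, so
\begin{equation}\label{eq:cells}
\sum_{R\text{ a cell}}|R|\le\ell^\tau N .
\end{equation}
For $b\in Y$, the set
\[
\Theta^{-1}(b-K)=\{x:\lambda_h(\Theta(x))\le\lambda_h(b)\text{ for all }h\}
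\]
is an intersection of initial segments of the $\tau$ numberings. By binary expansion of its length, an initial segment of the $h$-th numbering is a union of at most $\ell$ of the $h$-intervals. Hence $\Theta^{-1}(b-K)$ is a union of at most $\ell^\tau$ cells.

\medskip
$\bullet$ {\it Step 2. Choice of $\alpha$.} Call a cell $R$ \emph{large} if $|R|\ge\sigma$. Let $\mu_\alpha(R)$ be the number of minimizers of $w_\alpha$ on $R$, and choose $\alpha$ uniformly at random. Any two minimizers have the same value of $w_\alpha$. By \eqref{eq:hash}, two distinct points have the same value with probability at most $1/\sigma$. So, for a large cell,
\[
\big(\mathbb E\,\mu_\alpha(R)\big)^2\le\mathbb E\big[\mu_\alpha(R)^2\big]\le|R|+\frac{|R|^2}{\sigma}\le\frac{2|R|^2}{\sigma}=\Big(\frac{|R|}{2\ell^\tau}\Big)^2 .
\]
By \eqref{eq:cells}, the sum of $\mu_\alpha(R)$ over the large cells has expectation at most $N/2$. Fix $\alpha$ for which this sum is at most $N/2$. Call a point \emph{good} if it is not a minimizer of $w_\alpha$ on any large cell that contains it. At least $N/2$ points are good.

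\medskip
$\bullet$ {\it Step 3. Choice of $t$ and conclusion.} On $Q_p$ the form $w_\alpha$ takes values in $\{0,\dots,W-1\}$. So there is $t$ such that at least $N/(2W)$ good points satisfy $w_\alpha(x)=t$.

Let $H_{\alpha,t}=\Theta^{-1}(M-K)$ with $M$ finite. By Step 1, $H_{\alpha,t}$ is a union of at most $|M|\ell^\tau$ cells. On each of these cells $w_\alpha\ge t$. If one of them contains a good point with $w_\alpha(x)=t$, then this point minimizes $w_\alpha$ on the cell, and so the cell has fewer than $\sigma$ points. All good points with $w_\alpha(x)=t$ lie in such cells. Therefore
\[
|M|\,\ell^\tau\sigma\ge\frac{N}{2W},\qquad\text{that is,}\qquad |M|\ge\frac{q^p}{16\,W\ell^{3\tau}} .
\]
This proves the lemma. \qed

\end{document}
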